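# The Exact Price of a Learning Curve in Disintegrated PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disintegrated PAC-Bayesian bounds certify one hypothesis drawn from a posterior, at a price given by the Rényi divergence to a prior. We determine how small this price can be. Given a learning curve and a target empirical risk, we prove a lower bound on the divergence that holds for every sample size, prior and posterior. We then build problems that attain it asymptotically, for every non-increasing curve. The bound can exceed the classical chain-rule bound by an unbounded factor. The same method shows that a certificate is at least an explicit average of the learning curve. When the certificate is close to a positive empirical risk, this average credits the learner with only one third of the examples on which the bound is computed, and with one sixth for the Gaussian bound of Viallard et al. Both fractions are optimal.

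## 1 Introduction

PAC-Bayesian theory turns an empirical risk and a divergence between two distributions into a guarantee on the true risk. Its *disintegrated* form (Catoni, 2007; Blanchard and Fleuret, 2007; Rivasplata et al., 2020) applies to a single hypothesis drawn from the posterior. Viallard et al. (2021) made this form practical with a bound based on the Rényi divergence. They learn a prior on one part of the data, and then minimize the bound on the other part. Such a certificate can be improved in two ways: *(i)* with a sharper inequality, or *(ii)* with a prior and a posterior that reach the same empirical risk at a smaller divergence. Foong et al. (2021) studied the limits of the first way. This paper determines the limits of the second.

The obstacle is that a small divergence makes a problem easy to learn. Hence, if the risk decreases slowly with the number of examples, the divergence must be large. This principle is classical. It follows from the chain rule for relative entropy (Barron, 1987; Haussler et al., 1994), and it underlies the links between PAC-Bayes and online learning (Lugosi and Neu, 2023) and between marginal likelihood and cross-validation (Fong and Holmes, 2020). In the realizable case, Valle-Pérez and Louis (2020) showed that a PAC-Bayesian bound tracks power-law learning curves up to a constant. Along another axis, Maurer et al. (2025) write the divergence of a Gibbs posterior as an integral over temperatures at a fixed sample size. To our knowledge, the smallest divergence compatible with a given learning curve has not been determined.

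Our contribution is threefold. First, by varying the sample size and the temperature *together*, we obtain a lower bound that extends the binary divergence $\mathrm{kl}$ from one risk to a whole curve (Theorem 1). Second, a percolation problem on a tree shows that this bound is exact, including for learned Gaussian priors (Theorem 2). Third, we derive the consequences for the certificates of Viallard et al. (Theorem 4 and Corollary 5).

Section 2 fixes the notations. Section 3 states the lower bound and the matching example, and Section 4 applies them to certificates. We conclude in Section 5. Complete proofs are given in the Appendix.

## 2 Setting and basics

### 2.1 General notations

Let $\mathcal H$ be a hypothesis set, $\mathcal Z$ a space of examples, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a measurable loss. We write $R_{\mathcal D}(h)$ for the true risk under a distribution $\mathcal D$, and $R_{\mathcal S}(h)$ for the empirical risk on $\mathcal S=(z_1,\dots,z_m)$. For a distribution $\mathcal Q$ on $\mathcal H$, let $R_{\mathcal S}(\mathcal Q)=\mathbb E_{h\sim\mathcal Q}R_{\mathcal S}(h)$. The Rényi divergence
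$$D_\alpha(\mathcal Q\|\mathcal P)=\frac1{\alpha-1}\ln\mathbb E_{\mathcal P}\Big(\frac{d\mathcal Q}{d\mathcal P}\Big)^{\alpha}$$
is non-decreasing in $\alpha$, with $D_1=\mathrm{KL}$. We denote by $\mathrm{kl}(q\|p)$ the KL divergence between Bernoulli distributions, and we set $\mathrm{kl}_+(q\|p)=\mathrm{kl}(q\|p)\mathbf 1[q<p]$ and $\mathrm{kl}^{-1}(q\mid x)=\max\{p:\mathrm{kl}(q\|p)\le x\}$.

### 2.2 Disintegrated PAC-Bayesian bound

Let $\mathcal P$ be a prior learned from $m_{\rm prior}$ examples $\mathcal S_{\rm prior}$ independent of $\mathcal S$, and let $\mathcal Q$ be a posterior. Theorem 2 of Viallard et al. (2021), combined with the moment bound of Maurer (2004), gives for $\alpha>1$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$ and $h\sim\mathcal Q$,
$$R_{\mathcal D}(h)\le B(h):=\mathrm{kl}^{-1}\Big(R_{\mathcal S}(h)\ \Big|\ \frac{D_\alpha(\mathcal Q\|\mathcal P)+C}{m}\Big).\tag{1}$$
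Here $C=\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta+\ln(2\sqrt m)$, plus $\ln T$ when the prior is selected among $T$ candidates. We call $B(h)$ the *certificate*. For $\mathcal P=\mathcal N(\mathbf v,\sigma^2\mathbf I)$ and $\mathcal Q=\mathcal N(\mathbf w,\sigma^2\mathbf I)$, we have
$$D_\alpha(\mathcal Q\|\mathcal P)=\alpha\,\mathrm{KL}(\mathcal Q\|\mathcal P)=\frac{\alpha\|\mathbf w-\mathbf v\|^2}{2\sigma^2}.\tag{2}$$
Their Corollary 6, which they use to train neural networks, is this Gaussian case with $\alpha=2$.

### 2.3 Learning curves

For $J\subseteq\{1,\dots,m\}$ and $b\ge0$, let
$$d\mathcal G_{J,b}(h)\ \propto\ \prod_{i\in J}\big[1+b\,(1-\ell(h,z_i))\big]\,d\mathcal P(h).$$
For the 0-1 loss, this is the Gibbs posterior at inverse temperature $\ln(1+b)$. For other losses, it is a product update in the style of Cesa-Bianchi et al. (2007).

Given $s\in[0,1]$, draw an index $i$ uniformly, put every other index in $J$ independently with probability $s$, and draw $h\sim\mathcal G_{J,b}$. The *learning curve* is
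$$\varepsilon(s)=\inf_{b\ge0}\ \mathbb E\,\ell(h,z_i).\tag{3}$$
The pair $(\mathcal P,\mathcal S)$ may be random, with any joint law, and the expectation then includes it. Two cases are of interest.

- If $(\mathcal P,\mathcal S)$ is fixed, $\varepsilon(s)$ is the cross-validated risk of the best Gibbs learner trained on a fraction $s$ of the sample.
- If $\mathcal D$ is drawn at random and the examples are i.i.d. given $\mathcal D$, the expectation in (3) is the mean true risk of an algorithm that sees $m_{\rm prior}+\mathrm{Bin}(m-1,s)$ examples. Any lower bound valid for all learning algorithms then applies to $\varepsilon$.

## 3 The divergence required by a learning curve

### 3.1 Form of the bound

A *staircase* is given by times $0=s_0<s_1<\dots<s_k\le1$ and levels $1>e_0>\dots>e_k>0$. It *lies under* a curve $e$ if $e(s)\ge e_{j-1}$ on $(s_{j-1},s_j)$ for $j=1,\dots,k$. Its *cost* is
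$$I=\min_{q_1,\dots,q_k}\ \sum_{j=1}^k s_j\,y_{j-1}\,\mathrm{kl}(q_j\|p_j),\tag{4}$$
where
$$y_j=\prod_{i\le j}(1-q_i),\qquad 1-p_j=(1-q_j)\,\frac{1-e_{j-1}}{1-e_j},$$
and the minimum is over $q_j\in[0,1)$ such that $y_k=1-e_k$. For $k=1$, the cost is $s_1\,\mathrm{kl}(e_1\|e_0)$. For a curve $e$ and a risk $q$, we define
$$\mathcal I(q\|e)=\sup\{\text{costs of the staircases under $e$ with } e_k\ge q\},$$
with $\sup\emptyset=0$.

### 3.2 Main contribution: an exact lower bound

**Theorem 1 (Learning-curve lower bound).** *For any hypothesis set, any loss in $[0,1]$, any $m\ge1$, any law of $(\mathcal P,\mathcal S)$, and any posterior $\mathcal Q$ with $\mathbb E\,R_{\mathcal S}(\mathcal Q)\le q$, we have*
$$\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P)\ \ge\ m\,\mathcal I(q\|\varepsilon).\tag{5}$$
*Moreover, if $(\mathcal P,\mathcal S)$ is fixed, then for any $\mathcal Q$, any $\alpha>1$ and any $\delta\in(0,1)$,*
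$$\mathbb P_{h\sim\mathcal Q}\Big[D_\alpha(\mathcal Q\|\mathcal P)+\tfrac{\alpha}{\alpha-1}\ln\tfrac1\delta\ \ge\ m\,\mathcal I\big(R_{\mathcal S}(h)\,\|\,\varepsilon\big)\Big]\ge1-\delta.\tag{6}$$

*Proof sketch (details in Appendix A).* The mean log-normalizer of $\mathcal G_{J,b}$ has a derivative in $s$ and a derivative in $b$. Both are expectations of functions of the same random variable, the accuracy on a held-out example. We decrease $b$ as $s$ grows, at a rate for which the total derivative is controlled by the mean accuracy alone. The optimality conditions of (4) ensure that the schedules chosen on successive steps join continuously. ∎

### 3.3 A matching example

**Theorem 2 (Attainment).** *Fix a staircase of cost $I$, numbers $\eta,\sigma>0$, and any $m_{\rm prior}=O(m)$. For all large $m$, there exist a finite hypothesis set $\mathcal H$, a 0-1 loss, and a random distribution $\mathcal D$ with the following properties.*

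1. *For every $j$, any algorithm that sees at most $m_{\rm prior}+s_jm+m^{2/3}$ examples and outputs $h\in\mathcal H$ has $R_{\mathcal D}(h)\ge e_{j-1}$ with probability $1-o(1)$, uniformly over algorithms.*
2. *There is a prior learned from $\mathcal S_{\rm prior}$, and a posterior, such that $D_\alpha(\mathcal Q\|\mathcal P)\le m(I+\eta)$ for all $\alpha\ge1$, and a draw $h\sim\mathcal Q$ has $R_{\mathcal S}(h)\le e_k+\eta$ with probability $1-o(1)$.*
3. *For a fixed parametrization of $\mathcal H$ by real weights, the same holds with $\mathcal P=\mathcal N(\mathbf v,\sigma^2\mathbf I)$, $\mathcal Q=\mathcal N(\mathbf w,\sigma^2\mathbf I)$ and $D_\alpha(\mathcal Q\|\mathcal P)\le\alpha m(I+\eta)$.*

*Proof sketch (details in Appendix B).* The hypotheses are the leaves of a tree of depth $k$. An example cuts each edge of level $j$ with probability $p_j$, except along one hidden path, where the probability is $q_j$. A leaf suffers a loss when it is disconnected from the root. Each example carries $y_{j-1}\mathrm{kl}(q_j\|p_j)$ nats about level $j$, and the degrees are chosen so that this level stays hidden until time $s_j$. ∎

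The construction is inspired by the generalized random energy model (Derrida, 1985) and by the planted paths of Arias-Castro et al. (2008).

Property 1 gives $\varepsilon(s)\ge e_{j-1}-o(1)$ for $s\le s_j$, and the cost (4) is continuous in the levels. Hence (5) is asymptotically an equality. Moreover, rounding a non-increasing curve down to a fine grid of levels produces a staircase under it. Up to arbitrarily small errors in the risks, the least divergence per example compatible with a non-increasing curve $e$ and an empirical risk $q$ is therefore
$$\mathcal I(q\|e)\ \text{ for general posteriors},\qquad \alpha\,\mathcal I(q\|e)\ \text{ for the Gaussian pairs in (2)}.$$

### 3.4 Comparison with the chain-rule bound

If no algorithm beats a curve $e$, the chain rule and the data-processing inequality give, up to discretization, a divergence of at least $m\int_0^1\mathrm{kl}_+(q\|e(s))\,ds$. This is the strongest general bound we know from the classical arguments.

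**Proposition 3.** *For any non-increasing $e:[0,1]\to[0,1)$ and any $q\le e(0)$, we have $\mathcal I(q\|e)\ge\int_0^1\mathrm{kl}_+(q\|e(s))\,ds$, with equality if $q=0$. If $q>0$, then*
$$\frac{M^2}{2\,e(0)(1-q)}\ \le\ \mathcal I(q\|e)\ \le\ \frac{(1-q)\,M^2}{2q\,(1-e(0))^2},\qquad M=\int_0^1\frac{(e(s)-q)_+}{2\sqrt s}\,ds.$$

The chain rule is thus exact at zero empirical risk. For curves close to a level $q>0$, the exact price is about $M^2/(2q(1-q))$, whereas the chain rule has $\int(e-q)_+^2$ in place of $M^2$.

The ratio between the two is unbounded. For instance, suppose that the excess risk decays at the usual square-root rate, so that $\varepsilon(s)\ge q+a/\sqrt{1+ms}$ with $q,a>0$ fixed and $q+a<1$. The chain rule gives a divergence of order $\ln m$. Since $M=a\operatorname{arsinh}(\sqrt m)/\sqrt m$, Theorem 1 gives
$$\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P)\ \ge\ \frac{a^2\,(\ln m)^2}{8(q+a)(1-q)}.$$

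## 4 The lower bound in action

### 4.1 Certificates are bounded below by averages of the learning curve

We now turn from the divergence to the certificate. Let $\psi(t)=t-1+e^{-t}$. For $\lambda>0$, let $U_\lambda$ be the random variable on $[0,1]$ with distribution function
$$W_\lambda(s)=s\,\frac{1-e^{-t}}{1-e^{-\lambda}},\qquad\text{where $t\ge\lambda$ solves } s\,\psi(t)=\psi(\lambda).$$
As $\lambda\to\infty$, we have $W_\lambda(s)\to s$. As $\lambda\to0$, we have $W_\lambda(s)\to\sqrt s$.

**Theorem 4.** *Fix $(\mathcal P,\mathcal S)$. For any $0<q<B<1$ and any $\rho\in(0,1]$, if some posterior satisfies $R_{\mathcal S}(\mathcal Q)\le q$ and $\mathrm{KL}(\mathcal Q\|\mathcal P)\le\rho\,m\,\mathrm{kl}(q\|B)$, then*
$$B\ \ge\ \mathbb E\,\varepsilon(\rho\,U_\lambda),\qquad\lambda=\ln(B/q).$$
*Moreover, $\mathbb E\,U_\lambda\le\min\big\{\tfrac12,\ \tfrac{\lambda}{3(1-e^{-\lambda})}\big\}$.*

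No monotonicity of the learning curve is required. The next corollary specializes this result to the disintegrated bound (1).

**Corollary 5.** *Fix $(\mathcal P,\mathcal S)$ and $\mathcal Q$, and let $\lambda(h)=\ln(B(h)/R_{\mathcal S}(h))$. The following inequalities concern draws with $0<R_{\mathcal S}(h)<B(h)<1$.*

1. *Except with probability at most $\delta$ over $h\sim\mathcal Q$, we have $B(h)\ge\mathbb E\,\varepsilon(U_{\lambda(h)})$.*
2. *In the Gaussian case (2), let $\zeta\in(0,1)$ satisfy $\rho:=\frac1\alpha+\frac{\ln(1/\zeta)}{C}\le1$. Except with probability at most $\zeta$, we have $B(h)\ge\mathbb E\,\varepsilon(\rho\,U_{\lambda(h)})$.*

Suppose that $\varepsilon$ lies above a convex non-increasing curve $e$. Jensen's inequality then gives $B\ge e(\rho\,\mathbb EU_\lambda)$, so at most a fraction $\rho\,\mathbb EU_\lambda$ of $\mathcal S$ counts toward certified learning. The classical uniform average would give the fraction $1/2$. For a certificate close to a positive empirical risk, $\lambda$ is small and the fraction is only $1/3$.

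For Gaussian posteriors, $\rho\to1/\alpha$ as $m\to\infty$ with $\zeta$ fixed. The fraction therefore tends to $1/6$ for Corollary 6 of Viallard et al. With their even split, such a certificate is at best the value of the curve at $7/12$ of the data.

Their experiments have small values of $\lambda$. With an even split, $\sigma^2=10^{-3}$ and learning rate $10^{-4}$, they report mean pairs $(R_{\mathcal S}(h),B(h))$ of $(.013,.019)$ on MNIST, $(.110,.126)$ on Fashion-MNIST and $(.309,.330)$ on CIFAR-10. For these pairs, $\mathbb EU_\lambda$ is at most $0.41$, $0.36$ and $0.35$, respectively.

### 4.2 A note on the optimality of the weights

**Proposition 6.** *Let $0<q<B<1$, $\lambda=\ln(B/q)$ and $\rho\in(0,1]$. Let $f$ be a non-increasing step function on $[0,1]$ that vanishes near $1$. As $a\downarrow0$, the staircase that equals $B+af(s/\rho)$ on $(0,\rho)$ and has last level $q$ has cost at most*
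$$\rho\,\mathrm{kl}\big(q\,\|\,B+a\,\mathbb Ef(U_\lambda)\big)+o(a).$$

We apply Theorem 2 to this staircase, with $\rho=1$ for general posteriors and $\rho=1/\alpha$ for Gaussian ones. Letting $m\to\infty$ and then $\eta\to0$, the certificate (1) is at most $B+a\,\mathbb Ef(U_\lambda)+o(a)$. This matches Theorem 4 to first order, for every $\lambda$ and every shape $f$. In particular, approximating a linear $f$ and letting $\lambda\to0$ shows that the fractions $1/3$ and $1/(3\alpha)$ are optimal.

## 5 Conclusion and future works

The functional $\mathcal I$ gives the smallest divergence that a learning curve allows. It limits every choice of prior, posterior and optimizer in the framework of Viallard et al., and it shows that their Gaussian specialization costs exactly a factor $\alpha$.

The lower bounds are non-asymptotic. The matching example is asymptotic, uses an exponentially large hypothesis set, and concerns learners with outputs in that set. It remains open how closely neural networks can approach it. Another question concerns priors that depend on $\mathcal D$, as in the information-theoretic bound of Viallard et al. Theorem 1 still holds for them, but the curve (3) need no longer be achievable by an algorithm that does not know $\mathcal D$.

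## Appendix A. Proof of Theorem 1

### A.1 An interpolation lemma

Let $x_i(h)=1-\ell(h,z_i)$ and $Z_J(b)=\mathbb E_{h\sim\mathcal P}\prod_{i\in J}(1+bx_i(h))$. Define
$$F(s,b)=\frac1m\,\mathbb E\ln Z_J(b),$$
where $J$ contains each of the $m$ indices independently with probability $s$. The Donsker–Varadhan formula and the inequality $\ln(1+bx)\ge x\ln(1+b)$ on $[0,1]$ give
$$s(1-q)\ln(1+b)-\frac{\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P)}m\ \le\ F(s,b)\ \le\ s\ln(1+b).\tag{7}$$

Draw $(i,J)$ as in (3), and let $X=\mathbb E_{h\sim\mathcal G_{J,b}}x_i(h)$. Then $\mathbb EX\le1-\varepsilon(s)$ and $Z_{J\cup\{i\}}(b)=Z_J(b)(1+bX)$. We claim that
$$\partial_sF=\mathbb E\ln(1+bX),\qquad\partial_bF=s\,\mathbb E\frac{X}{1+bX}.\tag{8}$$
The first identity follows by differentiating each inclusion probability in turn (the Margulis–Russo formula). For the second, we differentiate each factor of the product. The factor of index $i$ is present with probability $s$, and it then contributes $X/(1+bX)$ to the logarithmic derivative. All these quantities are locally bounded, so differentiation commutes with the expectation over $(\mathcal P,\mathcal S)$.

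We follow $F$ along a chosen path, in the spirit of interpolation methods for free energies (see Barbier and Macris, 2019). Let $\chi(v)=\ln(1+v)-\frac v{1+v}$. Since $\chi'(v)=v/(1+v)^2$, this is an increasing bijection of $(0,\infty)$.

**Lemma 7.** *Fix $c,\tau>0$. For $s\in(0,1]$, define $v(s)$ by $s\chi(v(s))=\tau$, and set $b(s)=v(s)/c$ and $\omega(s)=\frac{d}{ds}[s\ln(1+v(s))]$. Then $\omega\ge0$ and*
$$\frac d{ds}F(s,b(s))\le\omega(s)\,\frac{1-\varepsilon(s)}c.$$

*Proof.* Let $A(x)=\chi(x)(1+x)^2/x^2$. With $w=x/(1+x)$, we have $A(x)=\sum_{n\ge2}w^{n-2}/n$, so $A$ is increasing. Fix $s$ and write $v=v(s)$. Differentiating $s\chi(v)=\tau$ gives $sb'/b=sv'/v=-A(v)$. Define
$$g(x)=\ln(1+x)-A(v)\frac x{1+x}.$$
Then $\omega(s)=g(v)$, and (8) gives $\frac d{ds}F(s,b(s))=\mathbb E\,g(bX)$. Moreover,
$$\Big(\frac{g(x)}x\Big)'=\frac{A(v)-A(x)}{(1+x)^2}.$$
Thus $g(x)/x$ is maximal at $x=v$. The maximum is non-negative, because $g(x)/x\to0$ as $x\to\infty$. It follows that
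$$\mathbb E\,g(bX)\le \frac{g(v)}v\,b\,\mathbb EX\le\omega(s)\,\frac{1-\varepsilon(s)}c.\qquad∎$$

### A.2 The minimizer of (4)

Fix a staircase, and write $u_j=1-e_j$, $c_j=u_j/y_j$ and $\kappa_j=y_{j-1}\mathrm{kl}(q_j\|p_j)$. The increments $g_j=y_{j-1}-y_j$ range over the simplex $\{g_j\ge0,\ \sum_jg_j=e_k\}$, and
$$\kappa_j=g_j\ln\frac{g_j}{y_{j-1}p_j}+y_j\ln\frac{u_j}{u_{j-1}}.\tag{9}$$
The quantity $y_{j-1}p_j=y_{j-1}-y_ju_{j-1}/u_j$ is affine and bounded away from zero. Hence the objective is $\sum_js_jg_j\ln g_j$ plus a smooth function. Since $x\ln x$ has slope $-\infty$ at zero, a minimizer has all $g_j>0$.

Let $\phi_j(y,b)=y\ln(1+bu_j/y)$. Since $c_{j-1}=(1-p_j)c_j$, the substitution $v=bc_j$ gives
$$\phi_j(y_j,b)-\phi_{j-1}(y_{j-1},b)=y_{j-1}\big[(1-q_j)\ln(1+v)-\ln(1+(1-p_j)v)\big].$$
For $q_j>0$, the bracket has its unique maximum at $v=\frac{p_j-q_j}{q_j(1-p_j)}>0$, where it equals $\mathrm{kl}(q_j\|p_j)$. Denoting by $b_j$ the corresponding value of $b$, we obtain
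$$\kappa_j=\phi_j(y_j,b_j)-\phi_{j-1}(y_{j-1},b_j).\tag{10}$$
The maximizer $b_j$ is smooth in $(y_{j-1},y_j)$, so it can be held fixed when differentiating (10). We also have $\partial_y\phi_j(y,b)=\chi(bu_j/y)$. At a minimizer of (4), stationarity in $y_j$ therefore reads
$$s_j\,\chi(b_jc_j)=s_{j+1}\,\chi(b_{j+1}c_j),\qquad1\le j<k.\tag{11}$$

### A.3 Proof of (5)

Take a staircase under $\varepsilon$ with $e_k\ge q$, and a minimizer of (4). We prove by induction that
$$F(s_j,b_j)\le s_j\,\phi_j(y_j,b_j)-\sum_{i\le j}s_i\kappa_i.\tag{12}$$
On $(0,s_1)$, we have $\mathbb EX\le u_0$. Since $F(0,b)=0$, Equation (8) and Jensen's inequality give $F(s_1,b_1)\le s_1\ln(1+b_1u_0)=s_1\phi_0(y_0,b_1)$. By (10), this is (12) for $j=1$.

Assume (12) for some $j<k$, and apply Lemma 7 with $c=c_j$ and $\tau=s_j\chi(b_jc_j)$. Then $b(s_j)=b_j$, and (11) gives $b(s_{j+1})=b_{j+1}$. On $(s_j,s_{j+1})$, we have $(1-\varepsilon)/c_j\le y_j$. Integrating,
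$$F(s_{j+1},b_{j+1})-F(s_j,b_j)\le s_{j+1}\phi_j(y_j,b_{j+1})-s_j\phi_j(y_j,b_j).$$
Together with (10) at index $j+1$, this proves (12) for $j+1$.

Finally, $y_k=u_k\le1-q$, so (12) yields $F(s_k,b_k)\le s_k(1-q)\ln(1+b_k)-I$. Comparing with (7) gives $\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P)\ge mI$. We conclude by taking the supremum over staircases. ∎

### A.4 Proof of (6)

It suffices to apply (5) to the distribution $\mathcal Q'$ of the following lemma, with $\beta=\alpha$ and $\zeta=\delta$.

**Lemma 8.** *Fix $(\mathcal P,\mathcal S)$, $\beta>1$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $h\sim\mathcal Q$, there is a distribution $\mathcal Q'$ such that $R_{\mathcal S}(\mathcal Q')\le R_{\mathcal S}(h)$ and*
$$\mathrm{KL}(\mathcal Q'\|\mathcal P)\le K:=D_\beta(\mathcal Q\|\mathcal P)+\tfrac\beta{\beta-1}\ln\tfrac1\zeta.$$

*Proof.* We may assume $K<\infty$. Let $\pi(h)=\mathcal P\{h':R_{\mathcal S}(h')\le R_{\mathcal S}(h)\}$ and $E=\{h:\pi(h)<e^{-K}\}$. Then $\mathcal P(E)\le e^{-K}$, and Hölder's inequality gives
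$$\mathcal Q(E)\le\big(e^{D_\beta(\mathcal Q\|\mathcal P)}\,\mathcal P(E)\big)^{(\beta-1)/\beta}\le\zeta.$$
For $h\notin E$, let $\mathcal Q'$ be $\mathcal P$ conditioned on $\{R_{\mathcal S}\le R_{\mathcal S}(h)\}$. Its divergence is $\ln(1/\pi(h))\le K$. ∎

## Appendix B. Proof of Theorem 2

**The problem.** Take the minimizer of Appendix A.2, so that $0<q_j<p_j<1$ and $I=\sum_js_j\kappa_j$. Let $\gamma=\eta/(4k)$ and
$$N_j=\big\lceil\exp\big((m_{\rm prior}+s_jm)\kappa_j+\gamma m\big)\big\rceil.$$
Consider the rooted tree of depth $k$ in which every node of depth $j-1$ has $N_j$ children. Let $\mathcal H$ be its set of leaves. Let $\theta$ be a uniform leaf, with ancestor $\theta_j$ at depth $j$.

Given $\theta$, an example is generated by cutting edges independently. An edge of level $j$ is cut with probability $q_j$ if it is on the path to $\theta$, and with probability $p_j$ otherwise. The example $z$ is the set of nodes that remain connected to the root, and $\ell(h,z)=\mathbf 1[h\notin z]$.

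The leaf $\theta$ has risk $e_k$. A leaf whose path first leaves that of $\theta$ at level $j$ belongs to $z$ with probability
$$\prod_{i<j}(1-q_i)\prod_{i\ge j}(1-p_i)=u_k\prod_{i\ge j}\frac{u_{i-1}}{u_i}=u_{j-1}.\tag{13}$$
Its risk is therefore $e_{j-1}$.

For a node $x$ of depth $j$ and a set of $n$ examples, let $L(x)$ be the product over the examples of the following factor:

- $1$, if the parent of $x$ is not in $z$;
- $q_j/p_j$, if the parent is in $z$ and $x$ is not;
- $(1-q_j)/(1-p_j)$, if $x\in z$.

This is the likelihood ratio for changing the cut probability of the edge above $x$ from $p_j$ to $q_j$. The variable $\ln L(\theta_j)$ is a sum of $n$ bounded i.i.d. terms of mean $\kappa_j$.

**Property 1.** Fix $j$ and $n\le m_{\rm prior}+s_jm+m^{2/3}$. For $i\ge j$, let $M_i=N_ie^{-\gamma m/2}$. Since $s_i\ge s_j$, Chebyshev's inequality gives $\mathbb P(L(\theta_i)>M_i)=o(1)$.

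Let $\mathbb P_i$ be the law of the experiment in which only the first $i$ edges of the hidden path have the reduced cut probabilities. The true law is $\mathbb P_k$, and $L(\theta_i)$ has the same distribution under $\mathbb P_i$ and $\mathbb P_k$.

We first remove the levels $i>j$ by the standard soft-covering argument (Han and Verdú, 1993). Consider the pair formed by $\theta_{i-1}$ and the examples. Its density under $\mathbb P_i$ with respect to $\mathbb P_{i-1}$ is $\bar L=N_i^{-1}\sum_xL(x)$, where $x$ ranges over the children of $\theta_{i-1}$. Under $\mathbb P_{i-1}$, condition on $\theta_{i-1}$ and on which examples contain it. The variables $L(x)$ are then i.i.d. with mean $1$.

We split each $L(x)$ according to whether it exceeds $M_i$. The truncated part has second moment at most $M_i$, and the remaining part has overall mean $\mathbb P_i(L(\theta_i)>M_i)$. Hence
$$\mathbb E_{i-1}|\bar L-1|\le\sqrt{M_i/N_i}+2\,\mathbb P_i(L(\theta_i)>M_i)=o(1).$$
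Since $\theta_j$ is a function of $\theta_{i-1}$ for $i>j$, the laws of $\theta_j$ and the examples under $\mathbb P_k$ and $\mathbb P_j$ are at total variation distance $o(1)$.

Let $\hat x$ be the depth-$j$ ancestor of the output of an algorithm. Under $\mathbb P_{j-1}$, given $\theta_{j-1}$ and the examples, $\theta_j$ is a uniform child of $\theta_{j-1}$. A change of measure therefore gives
$$\mathbb P_j(\hat x=\theta_j)\le\mathbb P_j(L(\theta_j)>M_j)+M_j/N_j=o(1).$$
The same holds under $\mathbb P_k$. By (13), the event $\hat x\ne\theta_j$ implies a risk of at least $e_{j-1}$.

**Property 2.** Compute $L$ on $\mathcal S_{\rm prior}$. Let $\mathcal L$ be the list of leaves $h$ whose ancestors $h_1,\dots,h_k$ all satisfy $\ln L(h_i)\ge m_{\rm prior}\kappa_i-\gamma m$. By Chebyshev's inequality, $\theta\in\mathcal L$ with probability $1-o(1)$.

If $h$ first leaves the hidden path at level $j$, conditioning level by level shows that $\mathbb E\prod_{i\ge j}L(h_i)=1$. Markov's inequality then gives $\mathbb P(h\in\mathcal L)\le\prod_{i\ge j}e^{\gamma m-m_{\rm prior}\kappa_i}$. There are at most $\prod_{i\ge j}N_i$ such leaves, so
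$$\mathbb E|\mathcal L|\le1+k2^ke^{mI+2k\gamma m}.$$
Thus $|\mathcal L|\le N:=e^{mI+3k\gamma m}$ with probability $1-o(1)$. If $\mathcal L$ is empty or larger than $N$, we replace it with a fixed singleton.

Let $\mathcal P$ be the equal mixture of the uniform distributions on $\mathcal L$ and on $\mathcal H$. Let $\mathcal Q$ be the point mass at a minimizer $\hat h$ of $R_{\mathcal S}$ over $\mathcal L$. For large $m$, we have $D_\alpha(\mathcal Q\|\mathcal P)\le\ln(2N)\le m(I+\eta)$. With probability $1-o(1)$, we also have $R_{\mathcal S}(\hat h)\le R_{\mathcal S}(\theta)\le e_k+\eta$.

**Property 3.** As in orthogonal signaling, let a vector of $\mathbb R^{\mathcal H}$ represent the leaf at which it is largest. Set
$$\mathbf v=\sigma m\,\mathbf 1_{\mathcal L},\qquad\mathbf w=\mathbf v+\sigma r\,\mathbf 1_{\{\hat h\}},\qquad r=\sqrt{2\ln N}+2m^{1/4}.$$
Write a draw from $\mathcal Q$ as $\mathbf w+\sigma\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian. Since $\ln|\mathcal H|=O(m)$, Gaussian tail bounds show that, with probability $1-o(1)$,
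$$\max_{h\in\mathcal H}\xi_h<m,\qquad\max_{h\in\mathcal L}\xi_h<\sqrt{2\ln N}+m^{1/4},\qquad\xi_{\hat h}>-m^{1/4}.$$
On this event, the draw represents $\hat h$. By (2), $D_\alpha(\mathcal Q\|\mathcal P)=\alpha r^2/2=\alpha(\ln N+O(m^{3/4}))$, which is at most $\alpha m(I+\eta)$ for large $m$. ∎

## Appendix C. Proof of Proposition 3

Consider a staircase under $e$ with $e_k\ge q$.

**Comparison with the chain rule.** The sum $\sum_{i\ge j}\kappa_i$ is the KL divergence between the laws of the first cut on two paths, whose cut probabilities are $(q_1,\dots,q_k)$ and $(q_1,\dots,q_{j-1},p_j,\dots,p_k)$. By (13) and data processing, it is at least $\mathrm{kl}(e_k\|e_{j-1})$. Summation by parts gives
$$I\ge\sum_j(s_j-s_{j-1})\,\mathrm{kl}(e_k\|e_{j-1}).$$
Rounding $e$ down to finer grids, with $e_k\downarrow q$, proves the first claim. Conversely, (9) gives $\kappa_j\le\ln(u_j/u_{j-1})$. Hence $I\le-\int_0^1\ln(1-e(s))\,ds$, which proves equality when $q=0$.

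**The two-sided estimate.** Let $\Delta_j=e_{j-1}-e_j$ and
$$M'=\sum_j\Delta_j\sqrt{s_j}=\sum_j(e_{j-1}-e_k)(\sqrt{s_j}-\sqrt{s_{j-1}}).$$
We have $M'\le M$, and $M'\to M$ along the roundings above. For $x<p$, the identity $\mathrm{kl}(x\|p)=\int_x^p\frac{t-x}{t(1-t)}dt$ gives
$$\frac{(p-x)^2}{2p(1-x)}\le\mathrm{kl}(x\|p)\le\frac{(p-x)^2}{2x(1-p)}.$$
Using $p_j-q_j=(1-q_j)\Delta_j/u_j$ and $p_jc_j=c_j-c_{j-1}$, we obtain
$$\frac{\Delta_j^2}{2u_j(c_j-c_{j-1})}\ \le\ \kappa_j\ \le\ \frac{\Delta_j^2}{2u_{j-1}u_j\,(1/y_j-1/y_{j-1})}.$$
Since $\sum_ju_j(c_j-c_{j-1})\le(1-e_k)e_0$, the Cauchy–Schwarz inequality gives $I\ge M'^2/(2e_0(1-e_k))$.

The increments $1/y_j-1/y_{j-1}$ can be any positive numbers with sum $e_k/(1-e_k)$. Taking them proportional to $\Delta_j\sqrt{s_j}$ gives $I\le(1-e_k)M'^2/(2e_k(1-e_0)^2)$. Both claims follow from $e_k\ge q$ and $e_0\le e(0)$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

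**Theorem 4.** Apply Lemma 7 with $c=1-B$ and $\tau=\rho\,\psi(\lambda)$, and let $t(s)=\ln(1+v(s))$. Since $\chi(v)=\psi(\ln(1+v))$, we have $s\psi(t(s))=\tau$ and $t(\rho)=\lambda$. Define
$$\Phi(s)=F(s,b(s))-s\,t(s).$$
Lemma 7 gives $\Phi'(s)\le\omega(s)(B-\varepsilon(s))/(1-B)$. The upper bound in (7) gives $\Phi(s)\le s\ln(1/c)$, so $\limsup_{s\to0}\Phi(s)\le0$.

At $s=\rho$, we have $1+b(\rho)=\frac{B(1-q)}{q(1-B)}$. The lower bound in (7) then gives
$$\Phi(\rho)\ge\rho\,\mathrm{kl}(q\|B)-\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}m\ge0.$$
Consequently, $\int_0^\rho\omega(s)(B-\varepsilon(s))\,ds\ge0$.

Since $st(s)=\tau+s(1-e^{-t(s)})$, the weight $\omega\ge0$ is the derivative of $s(1-e^{-t(s)})$. Once normalized on $(0,\rho]$, it is the density of $\rho U_\lambda$. This shows that $W_\lambda$ is a distribution function, and it proves the first claim.

For the second claim, let $t\ge\lambda$ solve $s\psi(t)=\psi(\lambda)$. Then $W_\lambda(s)\ge s$, so $\mathbb EU_\lambda\le1/2$. The function $\psi(t)/t^2=\int_0^1(1-x)e^{-tx}dx$ is decreasing, so $st^2\ge\lambda^2$. Hence
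$$1-W_\lambda(s)=\frac{\lambda-st}{1-e^{-\lambda}}\le\frac{\lambda\,(1-\sqrt s)}{1-e^{-\lambda}},$$
and we integrate over $[0,1]$. ∎

**Corollary 5.** For the draws under consideration, $m\,\mathrm{kl}(R_{\mathcal S}(h)\|B(h))=D_\alpha(\mathcal Q\|\mathcal P)+C$. We apply Theorem 4 to the distribution $\mathcal Q'$ of Lemma 8, with $q=R_{\mathcal S}(h)$.

For the first claim, take $\beta=\alpha$ and $\zeta=\delta$, and use $C\ge\frac\alpha{\alpha-1}\ln\frac1\delta$. For the second, take $\beta=\alpha\rho=1+\alpha\ln(1/\zeta)/C$. Then $D_\beta=\rho D_\alpha$ by (2), and $\frac\beta{\beta-1}\ln\frac1\zeta=\rho C$. Thus $K=\rho(D_\alpha+C)$, as required. ∎

## Appendix E. Proof of Proposition 6

Multiplying all times by $\rho$ multiplies the cost by $\rho$, so we assume $\rho=1$. Let $f$ have downward jumps $\Delta_j$ at times $s_j<1$, for $j<k$. The last step goes from $e_{k-1}=B$ to $e_k=q$ at time $s_k=1$.

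For $j<k$, let $t_j$ solve $s_j\psi(t_j)=\psi(\lambda)$, and choose
$$d_j=\frac{a\Delta_j}{1-B},\qquad q_j=\frac{d_j}{e^{t_j}-1}.$$
The constraint $y_k=1-q$ determines $q_k$, which is admissible for small $a$. We have $p_j=q_j+d_j+o(a)$, so $\kappa_j=d_j-q_jt_j+o(a)$ for $j<k$.

As a function of $y_{k-1}$, the term $\kappa_k$ equals $\mathrm{kl}(q\|B)$ at $y_{k-1}=1$. By (10), its derivative there is $-\chi((B-q)/q)=-\psi(\lambda)$. Since $y_{k-1}=1-\sum_{j<k}q_j+o(a)$, we get
$$
\begin{aligned}
I&\le\mathrm{kl}(q\|B)+\sum_{j<k}s_j\big[d_j-q_jt_j+q_j\psi(t_j)\big]+o(a)\\
&=\mathrm{kl}(q\|B)+\sum_{j<k}s_jd_j(1-e^{-t_j})+o(a)\\
&=\mathrm{kl}(q\|B)+a\,\frac{B-q}{B(1-B)}\sum_{j<k}\Delta_jW_\lambda(s_j)+o(a).
\end{aligned}
$$
The fraction is $\partial_B\mathrm{kl}(q\|B)$ and the last sum is $\mathbb Ef(U_\lambda)$, which proves the claim. ∎
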